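# Universal Contraction Forms for Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine behavior is contractive exactly when it admits a contraction form, a positive semidefinite quadratic form in a window of consecutive samples. That form depends on the system. This paper asks how long the window must be if one form is to serve a whole family of discrete-time systems of order at most $n$, with poles of modulus at most $\rho<1$. We determine the shortest window up to an error that is $O(n^{1/3}\log n)$ for fixed $\rho$. (i) For any family of scalar systems, it is the frequency average of the worst-case group delay. (ii) For the same families, general seminorms need the same window, while weighted sums of squares need the peak delay instead of the average. (iii) For the family of all systems obeying the two bounds, in any number of variables, it is $\kappa n$, where $\kappa$ is explicit and within $3$ of $1/(1-\rho)$. If the poles are required to be real, $\kappa$ drops to $1+\frac2\pi\log\frac{1+\rho}{1-\rho}$.

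## I. Introduction

Behavioral Lyapunov theory replaces functions of the state by *quadratic difference forms (QDFs)*, which are evaluated on a window of the observed signal [2], [3]. Wieringa, Padoan, Dörfler and Eising [1] recently extended this theory to affine systems. They show that every contractive affine behavior has a *contraction form*, even when no norm on single samples contracts.

Their form is computed from the system. However, a QDF can be evaluated on the signals of any system, so one can ask for a form that is chosen before the system is known. A fixed quadratic function of the state cannot do this for all matrices of a given spectral radius, since similarity transformations produce arbitrarily large transients. We show that a QDF can, and we determine how many samples it needs.

Lyapunov functions involving several samples or derivatives have a history in robust analysis [4] and in non-monotonic and finite-step Lyapunov theory [5], [6]. The finite-step construction gives a common function for any family obeying a uniform exponential estimate, with a window that depends on the overshoot constant. For $M$ scalar systems of order $n$, applying [1] to the product of their equations gives the window $Mn$. Neither argument provides a lower bound. The literature on common Lyapunov functions for switched systems [7], including the complexity bounds of [8], treats given state matrices, while [9] chooses the coordinates of each system separately. Here the coordinates are the measured samples, and only their number is free. The closest frequency-domain precedent we know is the phase condition for robust positive realness [10]. To our knowledge, the asymptotically optimal window has not been determined before.

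*Contributions.* We consider behaviors of order at most $n$ with poles of modulus at most $\rho<1$. Windows are determined up to an explicit error, which is $O(n^{1/3}\log n)$ for fixed $\rho$.

1. For every scalar family, we prove that the shortest window of a common contraction form is the mean of the worst-case group delay. The lower bound holds for all seminorms. For diagonal forms, the mean is replaced by the maximum.
2. For the family of all behaviors with poles in a prescribed region, we prove that the window does not depend on the number of variables, and we evaluate it for disks and symmetric intervals. For disks and $n\ge4$, it is comparable to $n/(1-\rho)$, uniformly in both parameters.
3. We deduce the least length of a fixed polynomial formula for Lyapunov matrices, and the least order at which scalar recursions can be switched arbitrarily.

*Notation.* We write $\sigma$ for the shift, $(\sigma w)(t)=w(t+1)$, and $w_{[s,t]}$ for the stacked vector of $w(s),\dots,w(t)$. The real symmetric $k\times k$ matrices are denoted by $\mathbb S^k$, with indices starting at $0$. The mean of a $2\pi$-periodic function $f$ is $\langle f\rangle$. For $n\ge1$ and $0<\rho<1$, we put
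$$\Omega_\rho=\{z\in\mathbb C:0<|z|\le\rho\},\qquad \Lambda=\frac1{1-\rho},\qquad E=\Lambda n^{1/3}\log(2n\Lambda).$$
The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## II. Behavioral preliminaries

As in [1], $\mathcal A^q$ is the class of nonempty, affine, time-invariant and complete behaviors $\mathcal B\subseteq(\mathbb R^q)^{\mathbb Z}$, and $\operatorname{dif}(\mathcal B)=\mathcal B-\mathcal B$. A behavior is *contractive* if every $v\in\operatorname{dif}(\mathcal B)$ tends to zero as $t\to\infty$. It then contains a unique constant trajectory, and $\operatorname{dif}(\mathcal B)$ is finite-dimensional [1, Section III].

For such a behavior, let $p_{\mathcal B}$ be the characteristic polynomial of $\sigma$ on $\operatorname{dif}(\mathcal B)$. Its degree is the *order* of $\mathcal B$, and its roots are the *poles*. The poles are nonzero because $\sigma$ is invertible. By the Cayley–Hamilton theorem, $p_{\mathcal B}(\sigma)$ annihilates every component of every $v\in\operatorname{dif}(\mathcal B)$. In the *scalar* case $q=1$, we have $\operatorname{dif}(\mathcal B)=\ker p_{\mathcal B}(\sigma)$.

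A matrix $\Phi\in\mathbb S^{qL}$ induces the QDF
$$Q_\Phi(v)(t)=v_{[t,t+L-1]}^\top\Phi\, v_{[t,t+L-1]},$$
which has *window* $L$. It is a *contraction form* for $\mathcal B$ if $\Phi\succeq0$ and, for every nonzero $v\in\operatorname{dif}(\mathcal B)$, the sequence $Q_\Phi(v)$ is nonincreasing and not constant. A contractive scalar behavior of order $n$ has one with window $n$ [1, Lemma III.6].

An *$(n,\rho)$-family* is a nonempty set $\mathcal F\subseteq\mathcal A^q$ of contractive behaviors with orders between $1$ and $n$ and poles in $\Omega_\rho$. We associate three numbers with it:

- $L(\mathcal F)$ is the least window of a contraction form common to all members;
- $L_{\rm diag}(\mathcal F)$ is the least such window when $\Phi$ must be diagonal;
- $L_{\rm sn}(\mathcal F)$ is the least $L$ for which some nonzero seminorm on $\mathbb R^{qL}$ satisfies
$$\|v_{[1,L]}\|\le\|v_{[0,L-1]}\|\tag{1}$$
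for all $\mathcal B\in\mathcal F$ and $v\in\operatorname{dif}(\mathcal B)$.

Taking the square root of a form shows that $L_{\rm sn}\le L\le L_{\rm diag}$.

**Example II.1.** Let $\mathcal F$ consist of the two scalar systems
$$(\sigma-\rho)^nw=1,\qquad(\sigma+\rho)^nw=1.$$
Each has a contraction form of window $n$. A contraction form for $\ker(\sigma^2-\rho^2)^n$ serves both, so $L(\mathcal F)\le2n$. We will see that the correct multiple of $n$ lies strictly between $1$ and $2$. □

We address two problems:

1) Given a scalar family, determine these three windows.
2) Determine the shortest window that works when only an order bound and a pole region are known.

## III. Common contraction forms

The answer to problem 1) involves the Poisson kernel
$$P_a(\theta)=\frac{1-|a|^2}{|e^{i\theta}-a|^2}=1+2\operatorname{Re}\sum_{k\ge1}a^ke^{-ik\theta}.\tag{2}$$
For a monic polynomial $p$ with roots $a_1,\dots,a_d$ in the open unit disk, let
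$$\tau_p=P_{a_1}+\dots+P_{a_d}.$$
This is the *group delay* of the all-pass filter with these poles, and its mean is $d$. For a family $\mathcal F$, define
$$\tau_{\mathcal F}(\theta)=\sup_{\mathcal B\in\mathcal F}\tau_{p_{\mathcal B}}(\theta).$$

In the next two lemmas, $\mathcal P$ is a nonempty set of monic polynomials with degrees between $1$ and $n$ and roots in $\Omega_\rho$, and $\tau_{\mathcal P}=\sup_{p\in\mathcal P}\tau_p$. This function is continuous, since the $\tau_p$ are uniformly Lipschitz. All proofs are in the Appendix.

**Lemma III.1 (Necessary window).** Allow complex coefficients in $\mathcal P$. Suppose a nonzero seminorm on $\mathbb C^L$ satisfies (1) for every $p\in\mathcal P$ and every complex solution of $p(\sigma)v=0$. Then $L\ge\langle\tau_{\mathcal P}\rangle-CE$.

**Lemma III.2 (Sufficient window).** Suppose the polynomials in $\mathcal P$ are real. Let $m\ge\tau_{\mathcal P}$ be a cosine polynomial, let $L\ge\langle m\rangle+CE$ be an integer, and put $\eta=1/(4n\Lambda)$. There is a positive definite $\Phi\in\mathbb S^L$, and for every $p\in\mathcal P$ a real monic multiple $\hat p$ of degree $L$, such that for all $v\in\mathbb R^{\mathbb Z}$ and $t\in\mathbb Z$,
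$$(\hat p(\sigma)v)(t)=0\quad\Longrightarrow\quad Q_\Phi(v)(t+1)\le e^{-\eta}Q_\Phi(v)(t).\tag{3}$$
If $m$ is constant, one can take $\Phi=\operatorname{diag}(e^{2\eta j})_{j=0}^{L-1}$.

In general, $\Phi$ is the rescaled inverse of a Toeplitz matrix computed from $m$. The construction draws on two classical ideas: Szegő's extremal problem for monic polynomials [11], and the use of a nearly analytic phase function in prediction theory [12].

Together, the lemmas give the main result.

**Theorem III.3 (Optimal window).** For every scalar $(n,\rho)$-family $\mathcal F$,

(i) $\ \langle\tau_{\mathcal F}\rangle-CE\le L_{\rm sn}(\mathcal F)\le L(\mathcal F)\le\langle\tau_{\mathcal F}\rangle+CE$;

(ii) $\ |L_{\rm diag}(\mathcal F)-\max_\theta\tau_{\mathcal F}(\theta)|\le CE$.

The upper bounds also hold for $q>1$.

Informally, a window of $L$ samples supplies an average delay of $L$, and each frequency must receive enough delay for the slowest system at that frequency. A general QDF can distribute the delay as needed, whereas a diagonal one distributes it evenly.

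**Remark III.4.** The lower bounds do not extend to arbitrary families with $q>1$. The single system $\sigma w=w/2$ in $n$ variables has mean group delay $n$, but a contraction form of window $1$.

**Example III.5 (ctd.).** For $0\le\varphi<\pi$,
$$\int_0^\varphi P_\rho(\theta)\,d\theta=2\arctan\Big(\frac{1+\rho}{1-\rho}\tan\frac\varphi2\Big).\tag{4}$$
In Example II.1, $\tau_{\mathcal F}$ equals $nP_\rho$ for $|\theta|\le\pi/2$ and $nP_{-\rho}$ on the rest of the circle. Hence
$$L(\mathcal F)=\Big(1+\frac4\pi\arctan\rho\Big)n+O(E).$$
For $\rho=1/2$ and large $n$, this is about $1.59n$. A diagonal form needs about $3n$ samples. □

## IV. Universal contraction forms

We now turn to problem 2). Let $\Omega\subseteq\Omega_\rho$ be nonempty and closed under conjugation. Let $\mathcal U_q(n,\Omega)$ be the family of *all* contractive behaviors in $\mathcal A^q$ with order between $1$ and $n$ and poles in $\Omega$. We call a common contraction form for this family *universal*.

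**Theorem IV.1.** The three windows of $\mathcal U_q(n,\Omega)$ do not depend on $q$. Moreover,
$$|L(\mathcal U_q(n,\Omega))-\kappa(\Omega)n|\le CE,\qquad \kappa(\Omega)=\Big\langle\sup_{a\in\Omega}\frac{P_a+P_{\bar a}}2\Big\rangle.$$

**Corollary IV.2 (Intervals and disks).**

(i) For real poles,
$$\kappa(\Omega_\rho\cap\mathbb R)=1+\frac2\pi\log\frac{1+\rho}{1-\rho}.$$

(ii) For the disk, $\Lambda\le\kappa(\Omega_\rho)\le\Lambda+3$. Explicitly, with
$$k=\frac{2\rho}{1+\rho^2},\qquad k'=\frac{1-\rho^2}{1+\rho^2},\qquad c_0=\frac{\sqrt{1+8k^2}-1}{2k},$$
we have
$$\kappa(\Omega_\rho)=\frac4\pi\arctan\Big(\frac{1+\rho}{1-\rho}\sqrt{\frac{1-c_0}{1+c_0}}\Big)+\frac{\arcsin c_0+k\arcsin(kc_0)}{\pi k'}+\frac{\operatorname{arcosh}(1+kc_0)}\pi.$$

(iii) For both regions, $L_{\rm diag}=\frac{1+\rho}{1-\rho}\,n+O(E)$.

The table lists the limiting number of samples per unit of order.

| $\rho$ | real poles | disk | diagonal forms |
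|---|---|---|---|
| 0.5 | 1.70 | 2.03 | 3 |
| 0.9 | 2.87 | 10.03 | 19 |
| 0.99 | 4.37 | 100.03 | 199 |

The threshold in (iii) is familiar from another setting: beyond it, the Taylor coefficients of the $n$th power of a Blaschke factor decay (cf. [13]). Parts (i) and (ii) show how far off-diagonal terms can go below it.

If $n$ is fixed and $\rho\to1$, the error $E$ eventually exceeds the main term. The next result covers that regime as well.

**Theorem IV.3 (Uniform bounds).** For all $q\ge1$, $n\ge4$ and $0<\rho<1$,
$$\frac{n}{10(1-\rho)}\le L(\mathcal U_q(n,\Omega_\rho))\le\frac{Cn}{1-\rho}.$$
In particular, no single QDF is a contraction form for all contractive behaviors of order at most four.

## V. Consequences for representations

In state-space terms, a universal form is a formula that produces a Lyapunov matrix from the system matrix.

**Corollary V.1 (Lyapunov matrices).** Let $L_{\rm mat}$ be the least $L$ for which there is a positive semidefinite $\Phi\in\mathbb S^L$ such that
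$$X(A)=\sum_{j,l=0}^{L-1}\Phi_{jl}(A^j)^\top A^l$$
satisfies $A^\top X(A)A\prec X(A)$ for every real $n\times n$ matrix $A$ of spectral radius at most $\rho$. Then $|L_{\rm mat}-\kappa(\Omega_\rho)n|\le CE$.

Next, consider switching between scalar recursions that share one register of past samples. Call a scalar family *switchable at order $L$* if each member $\mathcal B$ satisfies an equation $\hat p_{\mathcal B}(\sigma)w=c_{\mathcal B}$, with $\hat p_{\mathcal B}$ real and monic of degree $L$, such that products of the associated companion matrices decay uniformly exponentially. Solutions then contract under every switching signal.

**Corollary V.2 (Switching).** The least order at which a scalar $(n,\rho)$-family $\mathcal F$ is switchable differs from $\langle\tau_{\mathcal F}\rangle$ by at most $CE$.

## VI. Conclusion

A contraction form can be chosen knowing only an order bound and a pole radius $\rho<1$. For scalar families, and for universal families in any number of variables, the shortest window is the mean worst-case group delay, up to $O(E)$. We do not know whether this error term is optimal. The corresponding question for arbitrary multivariable families also remains open.

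## Appendix: Proofs

Let $D$ be the Fourier multiplier $De^{ik\theta}=|k|e^{ik\theta}$. We begin with an auxiliary inequality.

**Lemma A.1.** Let $G$ be a nonzero polynomial of degree at most $d$ with coefficients in a complex normed space. Let $R>0$ and $u_G(\theta)=\log\|G(Re^{i\theta})\|$. Then every trigonometric polynomial $\chi\ge0$ satisfies
$$2\langle u_G\,D\chi\rangle\le d\langle\chi\rangle.$$

*Proof.* Rescale so that $R=1$, and write $u=u_G$. This function is bounded above and dominates $\log|f|$ for some nonzero scalar polynomial $f$, so it is integrable. A subscript $s\in(0,1)$ will denote the Poisson integral at radius $s$.

Fix $\theta$ with $G(e^{i\theta})\ne0$. A norming functional gives a scalar polynomial $f$ of degree at most $d$ with $|f|\le\|G\|$ and equality at $e^{i\theta}$. On the unit circle, $|f(z)|=\gamma\prod_{j=1}^d|1-b_jz|$ for some $\gamma>0$ and $|b_j|\le1$. For $|b|\le1$,
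$$|1-sb|^2-s|1-b|^2=(1-s)(1-s|b|^2)\ge0.$$
Consequently,
$$u_s(\theta)\ge\log\gamma+\sum_j\log|1-sb_je^{i\theta}|\ge u(\theta)+\frac d2\log s.$$
Multiplying by $\chi$ and averaging gives
$$\langle u(\chi-\chi_s)\rangle\le\frac d2\log(1/s)\langle\chi\rangle.$$
As $s\to1$, the quotient $(\chi-\chi_s)/\log(1/s)$ tends uniformly to $D\chi$. ∎

*Proof of Lemma III.1.*

*Step 1: factorization.* Let $S$ be the set of linear functionals on $\mathbb C^L$ dominated by the seminorm. Evaluation defines a linear map $J:\mathbb C^L\to\ell^\infty(S)$ with $\|Jx\|_\infty=\|x\|$. Put
$$V(z)=J(1,z,\dots,z^{L-1})^\top.$$
This is a nonzero polynomial, and it does not depend on $p$.

Fix $p\in\mathcal P$ of degree $d$. By (1), the assignment $Jv_{[0,L-1]}\mapsto Jv_{[1,L]}$, for $p(\sigma)v=0$, is a well-defined linear map of norm at most one on a subspace of $\ell^\infty(S)$. Applying the Hahn–Banach theorem to each coordinate extends it to an operator $A$ on $\ell^\infty(S)$ with $\|A\|\le1$.

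If $a$ is a root of $p$ of multiplicity $\nu$, the sequences $t\mapsto\partial_z^jz^t|_{z=a}$ with $j<\nu$ are solutions. Thus $(zI-A)V(z)$ vanishes to order at least $\nu$ at $a$. Hence
$$(zI-A)V(z)=p(z)G(z)$$
for a nonzero polynomial $G$ of degree at most $L-d$.

*Step 2: comparison on a circle.* Take $R=1+1/(n\Lambda)$. On $|z|=R$,
$$(R-1)\|V\|\le|p|\,\|G\|\le(R+1)\|V\|.$$
Therefore, almost everywhere,
$$u_V=\log|p(Re^{i\theta})|+u_G+\delta,\qquad|\delta|\le\log(3n\Lambda).$$
Expanding the logarithm and using (2), we find
$$d-2D\log|p(Re^{i\theta})|=\sum_jP_{a_j/R}\ge\tau_p-2n(R-1)\sum_{k\ge1}k\rho^k\ge\tau_p-2\Lambda.$$
Apply Lemma A.1 to $G$. For every trigonometric polynomial $\chi\ge0$ of mean one, we obtain
$$L-2\langle u_VD\chi\rangle\ge\langle\tau_p\chi\rangle-2\Lambda-2\log(3n\Lambda)\langle|D\chi|\rangle.\tag{5}$$

*Step 3: localization.* Let $M=\lceil\Lambda n^{1/3}\rceil$. The Jackson kernel [14, Chapter 7] provides an even trigonometric polynomial $K\ge0$ of degree less than $M$ with
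$$\langle K\rangle=1,\qquad\int_{-\pi}^{\pi}\theta^2K(\theta)\,d\theta\le CM^{-2}.$$
Let $F_M$ be the Fejér kernel, with multipliers $(1-|k|/M)_+$. Then $DK=M(K-F_M*K)$, so $\langle|DK|\rangle\le2M$.

Take $\chi=K(\cdot-\varphi)$. By (2), $|\tau_p''|\le4n\Lambda^3$. Taylor's formula and the evenness of $K$ give
$$\langle\tau_p\chi\rangle\ge\tau_p(\varphi)-Cn\Lambda^3M^{-2}.$$
The left side of (5) does not depend on $p$. Taking the supremum over $p$ therefore yields
$$L-2\langle u_V\,DK(\cdot-\varphi)\rangle\ge\tau_{\mathcal P}(\varphi)-CE.$$
Now average over $\varphi$. The second term on the left disappears because $\langle DK\rangle=0$. ∎

*Proof of Lemma III.2.* Write $m(\theta)=\sum_{k=0}^Nm_k\cos k\theta$, and put
$$h=\frac1{4\Lambda n^{1/3}},\qquad H(z)=\exp\Big(-\sum_{k=1}^N\frac{hm_k}{2\sinh kh}z^{-k}\Big).$$
Then $\eta\le h$ and $\rho e^{\eta+h}\le e^{-1/(2\Lambda)}$. Let $\|\cdot\|_2$ be the normalized $L^2$ norm on the unit circle, and set $\|f\|_H=\|f/H\|_2$. Let $\Gamma$ be the Gram matrix of $1,z,\dots,z^{L-1}$ in this norm. It is positive definite, and it is real because $|H(e^{i\theta})|$ is even. Define
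$$\Phi_{jl}=e^{\eta(j+l)}(\Gamma^{-1})_{jl}.$$
If $m$ is constant, then $H=1$ and $\Gamma=I$, which gives the stated diagonal form.

*Step 1: a nearly analytic function.* Fix $p\in\mathcal P$ with roots $a_1,\dots,a_d$. Put $b_j=e^\eta a_j$ and
$$\tilde p(z)=\prod_j(z-b_j),\qquad\beta(z)=\prod_j\frac{z-b_j}{1-\bar b_jz},\qquad U(z)=\frac{z^LH(z)}{H(1/z)\beta(z)}.$$
The function $U$ is analytic on $e^{-h}\le|z|\le1$ and has modulus one on the unit circle. At $z=e^{-h+i\theta}$,
$$\log|H(z)/H(1/z)|=-h(m(\theta)-m_0),$$
$$-\log|\beta(z)|=h\sum_j\Big(1+2\sum_{k\ge1}e^{k\eta}\frac{\sinh kh}{kh}\operatorname{Re}(a_j^ke^{-ik\theta})\Big).$$
We have
$$0\le e^{k\eta}\frac{\sinh kh}{kh}-1\le(k\eta+k^2h^2)e^{k(\eta+h)}.$$
Comparison with (2) thus gives
$$-h^{-1}\log|\beta(z)|\le\tau_p(\theta)+Cn(\eta\Lambda^2+h^2\Lambda^3)\le m(\theta)+C\Lambda n^{1/3}.$$
It follows that $\log|U|\le-h(L-m_0-C\Lambda n^{1/3})$ on the inner circle. Since $h^{-1}\log(2/(h\eta))\le20E$, the hypothesis on $L$ ensures $|U|\le h\eta/2$ there.

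Let $U_-$ be the part of the Laurent series of $U$ with negative powers. By Cauchy's estimates,
$$\max_{|z|=1}|U_-|\le\frac{h\eta}2\sum_{j\ge1}e^{-jh}\le\frac\eta2=:\varepsilon.$$

*Step 2: a multiple of small norm.* Let $\mathcal H_-\subset L^2$ be the closed span of the negative powers of $z$, and let $\Pi$ be the orthogonal projection onto it. Consider the operator $Wx=\Pi(Ux)$ on $\mathcal H_-$. For $x\in\mathcal H_-$,
$$\|W^*x\|_2^2=\|x\|_2^2-\|(I-\Pi)(\overline{U_-}\,x)\|_2^2\ge(1-\varepsilon^2)\|x\|_2^2.$$
Thus $W$ has a right inverse of norm at most $(1-\varepsilon^2)^{-1/2}$. Choose $x\in\mathcal H_-$ with $Wx=-U_-$ and $\|x\|_2^2\le\varepsilon^2/(1-\varepsilon^2)$. Then $U(1+x)$ has no negative Fourier coefficients. Set
$$g=\frac{z^LH(z)(1+x)}{\tilde p(z)}=\frac{H(1/z)}{\prod_j(1-\bar b_jz)}\,U(1+x).$$
By the second expression, $g$ has no negative Fourier coefficients. By the first, it has none above index $L-d$, and the coefficient at that index is one. Hence $g$ is a monic polynomial of degree $L-d$, and $f_p=\tilde pg$ satisfies
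$$\|f_p\|_H^2=1+\|x\|_2^2\le(1-\varepsilon^2)^{-1}\le e^\eta.\tag{6}$$
Replacing the coefficients of $g$ by their real parts does not increase this norm, since $\tilde p$ is real and the weight is even. We may therefore assume that $f_p$ is real.

*Step 3: contraction.* Let $f$ be a polynomial of degree at most $L$ whose coefficient of $z^L$ is $c$. Write $f=z^LH(c+x_1)$ and $f_p=z^LH(1+x_2)$ with $x_1,x_2\in\mathcal H_-$. The triangle and Cauchy–Schwarz inequalities give
$$\|f-cf_p\|_H\le\|x_1\|_2+|c|\,\|x_2\|_2\le\|f_p\|_H\|f\|_H.\tag{7}$$

For $y\in\mathbb R^L$, put
$$\|y\|_*=(y^\top\Gamma^{-1}y)^{1/2}=\max\Big\{\sum_j\alpha_jy_j:\ \alpha\in\mathbb R^L,\ \Big\|\sum_j\alpha_jz^j\Big\|_H\le1\Big\}.$$
Suppose $y\in\mathbb R^{L+1}$ is orthogonal to the coefficient vector of $f_p$. For a real polynomial $f$ of degree less than $L$, choose $c$ so that $zf-cf_p$ has degree less than $L$. This polynomial has the same pairing with $y$ as $zf$, and $\|zf\|_H=\|f\|_H$. By (6) and (7),
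$$\|y_{[1,L]}\|_*^2\le e^\eta\|y_{[0,L-1]}\|_*^2.$$

Finally, let $\hat p(z)=e^{-\eta L}f_p(e^\eta z)$, which is a real monic multiple of $p$. If $(\hat p(\sigma)v)(t)=0$, then $y_j=e^{\eta j}v(t+j)$ satisfies the orthogonality condition. Therefore
$$Q_\Phi(v)(t+1)=e^{-2\eta}\|y_{[1,L]}\|_*^2\le e^{-\eta}Q_\Phi(v)(t).\qquad∎$$

*Proof of Theorem III.3.* Take $\mathcal P=\{p_{\mathcal B}:\mathcal B\in\mathcal F\}$. Since $\tau_{\mathcal F}$ is even and continuous, it has a cosine polynomial majorant of mean at most $\langle\tau_{\mathcal F}\rangle+1$. Apply Lemma III.2 to this majorant for (i), and to the constant $\max\tau_{\mathcal F}$ for (ii). By (3) and positive definiteness, $\Phi\otimes I_q$ induces a common contraction form. This proves the upper bounds.

For the lower bound in (i), extend a real seminorm to $\mathbb C^L$ by $\max_\varphi\|\operatorname{Re}(e^{i\varphi}x)\|$. The polynomials are real, so (1) extends to their complex solutions, and Lemma III.1 applies.

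For the lower bound in (ii), let $\Phi$ be diagonal and induce a common contraction form. The seminorm $(x^*\Phi x)^{1/2}$ satisfies (1) on complex solutions, as one sees by adding the inequalities for real and imaginary parts. Its values do not change when $v(t)$ is replaced by $e^{i\varphi t}v(t)$. We may therefore enlarge $\mathcal P$ by rotating the roots of each polynomial through every angle $\varphi$. The supremum of the resulting group delays is the constant $\max\tau_{\mathcal F}$, and Lemma III.1 applies again. ∎

*Proof of Theorem IV.1.* A form or seminorm for $\mathcal U_1(n,\Omega)$ gives one for $\mathcal U_q(n,\Omega)$ by summing over components. Indeed, each component of a difference trajectory of $\mathcal B$ lies in $\ker p_{\mathcal B}(\sigma)\in\mathcal U_1(n,\Omega)$. Conversely, restrict to behaviors supported in a single component on which the form or seminorm is nonzero. Both operations preserve diagonality, so all three windows are independent of $q$.

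Let $\mathcal F=\mathcal U_1(n,\Omega)$ and $s=\sup_{a\in\Omega}(P_a+P_{\bar a})/2$. Conjugation symmetry of the roots gives $\tau_{\mathcal F}\le ns$. The polynomials $((z-a)(z-\bar a))^{\lfloor n/2\rfloor}$ give $\tau_{\mathcal F}\ge(n-1)s$, a bound that is trivial for $n=1$. Since $s\le2\Lambda$, the claim follows from Theorem III.3. ∎

*Proof of Corollary IV.2.* Keep the notation $s$. By symmetry, it suffices to integrate over $0<\theta<\pi/2$. Write $c=\cos\theta$ and $S=\sin\theta$.

(i) For real $a$, we have $P_a=\sqrt{1-x^2}/(1-xc)$, where $x=2a/(1+a^2)\in[-k,k]$. This expression increases up to $x=c$ and then decreases. Thus $s=P_\rho$ for $c\ge k$, and $s=1/S$ for $c\le k$. By (4), the first range contributes $\pi/2$ to the integral. The second contributes $\operatorname{artanh}k=\log\frac{1+\rho}{1-\rho}$. Multiplying the sum by $2/\pi$ gives the result.

(ii) The function $P_a+P_{\bar a}$ is harmonic in $a$, so we may take $a=\rho e^{i\varphi}$. With $y=k\cos\varphi-c$,
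$$\frac{P_a+P_{\bar a}}2=\frac{k'(S^2-cy)}{y^2+k'^2S^2}.$$
Put $\Delta=\sqrt{1-k^2c^2}$. As a function of $y\in\mathbb R$, the right side increases up to its global maximum $(1+\Delta/S)/(2k')$, which is attained at $y+c=(1-S\Delta)/c\ge0$. This point is admissible if and only if $1-S\Delta\le kc$. That condition is equivalent to $kc^2+c\le2k$, that is, to $c\le c_0$. Hence
$$s=P_\rho\quad(c\ge c_0),\qquad s=\frac{1+\Delta/S}{2k'}\quad(c\le c_0).$$
The formula now follows from (4) and
$$\int_0^{c_0}\frac{\sqrt{1-k^2c^2}}{1-c^2}\,dc=k\arcsin(kc_0)+k'\operatorname{artanh}\frac{k'c_0}{\sqrt{1-k^2c_0^2}}.$$
The inverse hyperbolic tangent equals $\operatorname{arcosh}(1+kc_0)$ because $1-c_0^2=(1-kc_0)/(1+kc_0)$.

The three terms of the formula are at most $2$, $1/k'\le\Lambda$ and $1$, respectively. For the lower bound, choose $a=\rho e^{i\theta}$. This gives $2s(\theta)\ge\frac{1+\rho}{1-\rho}+P_\rho(2\theta)$, whose right side has mean $2\Lambda$.

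(iii) In both cases $\max\tau_{\mathcal F}=n\frac{1+\rho}{1-\rho}$, attained by $(z-\rho)^n$ at $\theta=0$. Apply Theorems III.3 and IV.1. ∎

*Proof of Theorem IV.3.* By Theorem IV.1, we may take $q=1$.

*Upper bound.* By Theorem III.3, $\mathcal U_1(n,\Omega_{1/e})$ has a universal form of window $L_0\le Cn$. Let $r=\lceil\Lambda\rceil$, so that $\rho^r\le1/e$. If $v$ is annihilated by $\prod_j(\sigma-a_j)$, then each subsequence $l\mapsto v(t+rl)$ is annihilated by $\prod_j(\sigma-a_j^r)$.

Let $\psi(t)$ be the value of the form on $v(t),v(t+r),\dots,v(t+(L_0-1)r)$. Then $\sum_{j=0}^{r-1}\psi(t+j)$ is a positive semidefinite QDF of window $rL_0$. Its increment is $\psi(t+r)-\psi(t)\le0$, which vanishes identically only if $v=0$.

*Lower bound.* Let $\Phi\in\mathbb S^L$ induce a universal form, and put $d=\lfloor n/2\rfloor-1\ge1$. For a real polynomial $f$ of degree at most $d$, the real and imaginary parts of $f(t)\rho^te^{i\varphi t}$ are difference trajectories of a member of the family. Add their contraction inequalities and average over $\varphi$. This gives
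$$\|f(\cdot+1)\|_{L^2(\mu)}\le\rho^{-1}\|f\|_{L^2(\mu)},\qquad\mu=\sum_{j=0}^{L-1}\Phi_{jj}\rho^{2j}\delta_j\ne0.\tag{8}$$
The support of $\mu$ has more than $d$ points. Otherwise, the polynomial whose roots are exactly those points would violate (8). In particular, $L>d$.

Let $\pi_0,\dots,\pi_d$ be the orthonormal polynomials of $\mu$, with leading coefficients $\gamma_j>0$. Then
$$\frac{\gamma_{d-1}}{\gamma_d}=\int\Big(x-\frac{L-1}2\Big)\pi_{d-1}\pi_d\,d\mu\le\frac{L-1}2.$$
The compression of $f\mapsto f(\cdot+1)$ to the span of $\pi_{d-1},\pi_d$ has matrix
$$\begin{bmatrix}1&b\\0&1\end{bmatrix},\qquad b=\frac{d\gamma_d}{\gamma_{d-1}}\ge\frac{2d}{L-1}.$$
Its norm $\nu$ satisfies $\nu-\nu^{-1}=b$, so (8) forces $b\le\rho^{-1}-\rho$. Hence $L\ge2d\rho/(1-\rho^2)\ge d\rho\Lambda$. Adding $L\ge d$ gives $2L\ge d\Lambda\ge n\Lambda/5$. The final assertion follows by letting $\rho\to1$. ∎

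*Proof of Corollary V.1.* Take the matrix $\Phi$ constructed in the proof of Theorem III.3 for $\mathcal U_1(n,\Omega_\rho)$. Since $\Phi\succ0$, we have $X(A)\succ0$ for every $A$. For invertible $A$, applying (3) to the components of $A^tx$ gives $A^\top X(A)A\preceq e^{-\eta}X(A)$. The same follows for singular $A$ by approximating it with $(1-\epsilon)A+\epsilon\rho I$.

Conversely, suppose $\Phi$ has the stated property, so that $\Phi\ne0$. Let $A$ be the companion matrix of a member of $\mathcal U_1(n,\Omega_\rho)$, padded by a zero block to size $n$. For invertible $Y$, the inequality for $YAY^{-1}$ gives
$$\sum_{j,l}\Phi_{jl}(YA^{j+1}x)^\top YA^{l+1}x\le\sum_{j,l}\Phi_{jl}(YA^jx)^\top YA^lx.$$
Let $Y$ tend to the projection onto the first coordinate. We obtain (1) for the seminorm induced by $\Phi$, so $L\ge L_{\rm sn}(\mathcal U_1(n,\Omega_\rho))$. Theorem III.3 and the estimate of $\tau_{\mathcal F}$ in the proof of Theorem IV.1 complete both bounds. ∎

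*Proof of Corollary V.2.* For the upper bound, use the multiples from Lemma III.2, with the majorant chosen as in the proof of Theorem III.3. Put $c_{\mathcal B}=\hat p_{\mathcal B}(1)\bar w_{\mathcal B}$, where $\bar w_{\mathcal B}$ is the constant trajectory of $\mathcal B$. By (3), all companion matrices contract one Euclidean norm by the factor $e^{-\eta/2}$.

Conversely, suppose $\mathcal F$ is switchable at order $L$. Define $\|x\|$ as the supremum of the Euclidean length of $Ax$ over all products $A$ of the companion matrices, including the empty product. This is a norm satisfying (1). Thus $L\ge L_{\rm sn}(\mathcal F)$, and Theorem III.3 applies. ∎
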